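# Depth Is Redundancy: Converse Theorems for Deep Convolutional Framelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of deep convolutional framelets builds neural networks from frames and attributes their success to a sparse signal representation. It does not show that a successful network must use such a representation, and it does not determine how deep the network must be. We prove converse theorems for Gaussian denoising by networks whose weights have operator norm at most one, with any number of channels. Consider such networks with a bypass connection, and require that they nearly annihilate pure noise. For every signal class, the least depth that attains a fixed relative accuracy is then the least redundancy of a dictionary in which the class is sparse. This holds up to constant factors in depth, sparsity and accuracy. It follows that sparse signals in an incoherent dictionary of $J$ atoms in $\mathbb R^n$ need $\Theta(J/n)$ layers, and that matching singular value shrinkage needs exponentially many. Without the bypass connection, an accurate network forces sparsity of the *analysis* coefficients in one fixed frame. For sums of a low-rank Hankel signal and a few spikes, the optimal error at depth $L$ is then $L^{-4}$ up to logarithms, whereas four layers with a bypass reach the statistical rate.

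## 1. Introduction

Convolutional neural networks have largely replaced wavelet shrinkage and sparse coding in image restoration. Ye, Han and Cha [1] proposed an explanation. They showed that an encoder-decoder network whose filters satisfy a frame condition is a multilayer frame expansion, and argued that training selects a frame in which the signals are compact. Their results are sufficient conditions: they start from a representation and produce a network. The opposite direction raises three questions.

1. If a network denoises a class of signals, must the class be sparse in a fixed dictionary?
2. How many layers does a given class require, and can more channels replace them?
3. What does the bypass connection change?

Several lines of work bear on these questions. Unrolling [2] and convolutional sparse coding [3] also pass from a sparse model to a network. Ye and Sung [4] and Kadkhodaie et al. [5] describe a network by a frame or basis that depends on its input, which does not yield a fixed dictionary. Classical depth separations [6] require a bound on the width. Separations at unbounded width, such as [7], compare one hidden layer with two.

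The closest results concern networks with weights of norm at most one. This constraint is the upper half of the tight frame condition. It is also a standard way to obtain convergent plug-and-play reconstruction, both with a bypass connection [8] and through proximal layers [9]. Anil et al. [10] proved that such a network with monotone activations is linear if its gradient has norm one everywhere. The recent paper [11] gives quantitative bounds, including matching depth bounds of order $1/\varepsilon$ for uniform approximation of a univariate target. We know of no result that determines the depth required by an arbitrary signal class.

Our starting point is that every such network has perfect reconstruction, whatever its weights and biases are. Its input can be recovered from its output and from the parts that its activations discard. The synthesis vectors form one tight frame that does not depend on the input, and the frame bound is the number of layers. A network with a bypass has to discard the signal, so the signal must be sparsely *synthesized* from this frame. A network without a bypass has to keep the signal, so most of its *analysis* coefficients must vanish. These are the two classical models of sparsity [12].

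The main result is Theorem 3.3, which answers the first two questions for networks with a bypass. Section 4 answers the third and proves an exact depth law. All lower bounds allow fully connected layers of any width.

### 1.1. Notations

We observe $y=f+\sigma\xi\in\mathbb R^n$, where $n\ge2$, $0<\sigma\le1$ and $\xi$ is standard Gaussian. For a denoiser $Q$, define the *risk*, the *leakage* and the *bias* by
$$R(f)=\mathbb E\|Q(f+\sigma\xi)-f\|^2,\qquad \nu(Q)=\frac{R(0)}{\sigma^2n},\qquad b(f)=\big\|f-\mathbb E[Q(f+\sigma\xi)-Q(\sigma\xi)]\big\| .$$
The leakage is the fraction of the noise power that survives when there is no signal. Note that $b(f)\le\sqrt{R(f)}+\sqrt{R(0)}$.

We write $\mathrm{soft}_t(x)=(x-t)_+-(-x-t)_+$. The projection onto a closed convex set $K$ is $P_K$, and $\mathrm{sd}$ denotes standard deviation. A random unit vector $f$, independent of $\xi$, is *white* if $\mathbb E ff^\top=I/n$. Unsubscripted $c$ and $C$ in estimates are positive absolute constants unless stated otherwise.

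## 2. Mathematics of tight networks

### 2.1. Networks under the frame condition

A network of depth $L\ge1$ is a map $N:\mathbb R^n\to\mathbb R^n$ of the form
$$x^0=y,\qquad h^l=W_lx^{l-1}+b_l,\qquad x^l_i=\rho_i(h^l_i)\quad(1\le l\le L),\qquad N(y)=W_{L+1}x^L+b_{L+1}.$$
The widths and biases are arbitrary. Each neuron $i$ has its own activation $\rho_i$, which is nondecreasing and 1-Lipschitz. The network is *tight* if $\|W_l\|\le1$ for all $l$. It defines the *plain* denoiser $Q=N$ and the *residual* denoiser $Q(y)=y-N(y)$. The residual denoiser is the one with a bypass connection.

In a *shrinkage network*, each activation is $\rho_i=\mathrm{id}-P_{I_i}$ for a nonempty closed interval $I_i$, called its dead zone.

| Dead zone | Activation |
|---|---|
| $(-\infty,0]$ | ReLU |
| $[-t,t]$ | soft thresholding, that is, a pair of ReLUs of opposite phase |
| $\{0\}$ | linear channel |
| $\mathbb R$ | deleted channel |

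A *ReLU network* is a shrinkage network in which every dead zone is a point or is unbounded. Orthonormal local and non-local bases, including the Haar pooling of [1], give tight layers.

### 2.2. The framelet of a network

Put $\ell=L+1$, and regard the output as an $\ell$-th layer of linear channels. For $l=1,\dots,\ell$ in turn, append the rows of $(I-W_l^\top W_l)^{1/2}$ to $W_l$ as deleted channels. If $l<\ell$, also append the corresponding zero columns to $W_{l+1}$. This does not change $N$, and now $W_l^\top W_l=I$ for every $l$. We always use this completed network.

The matrices $M_l=W_l\cdots W_1$ are isometries. If neuron $i$ lies in layer $l$, let $m_i\in\mathbb R^n$ be the corresponding row of $M_l$. Summing over the neurons of all layers gives
$$\sum_i m_im_i^\top=\ell I,\qquad \sum_i\|m_i\|^2=\ell n. \tag{2.1}$$
We call $(m_i)$ the *framelet* of $N$. If the layers are circular convolutions, it consists of translates of cascaded filters. Define
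$$\pi_i=\mathrm{id}-\rho_i,\qquad p_i(y)=\pi_i(h_i(y)),\qquad r_i(y)=h_i(y)-\langle m_i,y\rangle .$$
The function $\pi_i$ is again nondecreasing and 1-Lipschitz, and $p_i$ is the part that neuron $i$ discards.

**Proposition 2.1 (Perfect Reconstruction from the Discarded Parts).** *For every tight network there is a matrix $G$ with $\|G\|\le1$ such that, with $\Delta$ denoting the difference between the values at any two inputs,*
$$\Delta y=\sum_i\Delta p_i\,m_i+G\,\Delta N, \tag{2.2}$$
$$\sum_i|\Delta p_i|^2\le\sum_i|\Delta p_i|\,|\Delta h_i|\le\|\Delta y\|^2-\|\Delta N\|^2, \tag{2.3}$$
$$\sum_i\big(|\Delta p_i|+|\Delta r_i|\big)^2\le\ell^2\sum_i|\Delta p_i|^2. \tag{2.4}$$

*Proof.* Since $\Delta h^{l+1}=W_{l+1}(\Delta h^l-\Delta p^l)$, we have
$$\Delta h^l=M_l\Delta y-\sum_{k<l}W_l\cdots W_{k+1}\Delta p^k. \tag{2.5}$$
Multiply the identity $\Delta h^\ell-\Delta p^\ell=(\Delta N,0)$ by $M_\ell^\top$ and use $M_\ell^\top W_\ell\cdots W_{k+1}=M_k^\top$. This gives (2.2), with $Gz=M_\ell^\top(z,0)$.

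The numbers $\Delta x_i$ and $\Delta p_i$ have the same sign and add up to $\Delta h_i$. Hence $|\Delta h_i|^2-|\Delta x_i|^2\ge|\Delta p_i||\Delta h_i|\ge|\Delta p_i|^2$. The sum of the left sides telescopes, because $\|\Delta h^{l}\|=\|\Delta x^{l-1}\|$. This gives (2.3).

By (2.5), layer $l$ contributes at most $(\sum_{k\le l}\|\Delta p^k\|)^2\le\ell\sum_i|\Delta p_i|^2$ to the left side of (2.4). ∎

Inequality (2.3) is a form of the standard estimate for compositions of firmly nonexpansive maps [13].

### 2.3. Sparsity and redundancy

For a finite family $(m_i)$ and coefficients $\mathbf c=(c_i)$, put $\|\mathbf c\|_m=\sum_i\|m_i\||c_i|$. This is the $\ell^1$ norm of the coefficients with respect to normalized atoms.

**Definition 2.2.** A subset $F$ of the unit ball is *$(\Lambda,s,\varepsilon)$-sparse* if there is a finite family with $\sum_i m_im_i^\top\preceq\Lambda I$ such that every $f\in F$ has coefficients satisfying
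$$\|\mathbf c\|\le1,\qquad\|\mathbf c\|_m\le s,\qquad\Big\|f-\sum_ic_im_i\Big\|^2\le\varepsilon .$$
A random $f$ is *$(\Lambda,s,\varepsilon)$-sparse on average* if the last inequality is only required in expectation.

We call $\Lambda$ the redundancy. For a tight frame of $J$ unit vectors it equals $J/n$, and a signal with $k$ coefficients has $s\le\sqrt k$. To bound redundancy from below, define for a random unit vector $f$
$$\kappa(\theta)=n\sup_{\|w\|=1}\mathbb E\big[\langle w,f\rangle^2\,1\{|\langle w,f\rangle|>\theta\}\big].$$

**Proposition 2.3 (Lower Bound on Redundancy).** *If $f$ is $(\Lambda,s,1/4)$-sparse on average, then $\Lambda\,\kappa(1/(4s))\ge1/16$.*

*Proof.* Put $\theta=1/(4s)$, and split the atoms according to whether $|\langle m_i,f\rangle|\le\theta\|m_i\|$. Since $\sum_i\|m_i\|^2\le\Lambda n$, the Cauchy–Schwarz inequality gives
$$\tfrac12\le\mathbb E\sum_i|c_i||\langle m_i,f\rangle|\le\theta s+\sqrt{\kappa(\theta)\Lambda}.\qquad∎$$

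## 3. Main Contributions: Depth Is Redundancy

### 3.1. From a residual network to a sparse representation

**Theorem 3.1 (Synthesis Sparsity Is Necessary).** *Let $Q$ be a residual tight network of depth $L=\ell-1$, with framelet $(m_i)$ and leakage at most $\nu$. For every $f\in\mathbb R^n$ and $u>0$ there are coefficients with*
$$\|\mathbf c\|\le\|f\|,\qquad\|\mathbf c\|_m\le\frac{\|f\|^2}{u\sigma},\qquad\Big\|f-\sum_ic_im_i\Big\|\le b(f)+8e^{u^2/2}\ell^{3/2}\sigma\sqrt n\,\nu^{1/4}.$$

The network $N$ has to transmit the noise, so its neurons can discard almost nothing within a few standard deviations of their values on pure noise. To state this precisely, put $s_i=\sigma\|m_i\|$ and
$$\omega_i(u)=\pi_i\big(h_i(\sigma\xi)+us_i\big)-\pi_i\big(h_i(\sigma\xi)-us_i\big)\ \ge 0.$$
Appendix A proves that
$$\Big(\sum_i\big(\mathbb E\,\omega_i(u)\big)^2\Big)^{1/2}\le8e^{u^2/2}\,\ell\,\sigma\sqrt n\,\nu^{1/4}. \tag{3.1}$$

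*Proof of Theorem 3.1.* Take differences between the inputs $f+\sigma\xi$ and $\sigma\xi$, and set
$$c_i=\mathbb E\big[\Delta p_i\,1\{|\Delta h_i|\ge us_i\}\big],\qquad c_i'=\mathbb E\big[\Delta p_i\,1\{|\Delta h_i|<us_i\}\big].$$
By (2.3) and Jensen's inequality, $\|\mathbf c\|\le\|f\|$ and $u\sigma\|\mathbf c\|_m\le\|f\|^2$. The expectation of (2.2) is
$$f=\sum_ic_im_i+\sum_ic_i'm_i+G\,\mathbb E\Delta N .$$
Since $\Delta N=f-\Delta Q$, the last term has norm at most $b(f)$. Monotonicity of $\pi_i$ gives $|c_i'|\le\mathbb E\omega_i(u)$. By (2.1), the middle term has norm at most $\sqrt\ell\,\|\mathbf c'\|$. Now apply (3.1). ∎

### 3.2. From a sparse representation to a residual network

The usual unrolled thresholding iteration is not a tight network as it stands. An anchored iteration in the style of Halpern [14] is tight, and it computes the elastic net estimator [15].

**Theorem 3.2 (Synthesis Sparsity Is Sufficient).** *Let $\sum_im_im_i^\top\preceq\Lambda I$, $t>0$ and $0<\varepsilon\le1/2$. There is a residual tight ReLU network of depth $\lceil(1+2\Lambda/\varepsilon)\log(1/\varepsilon)\rceil$ such that, for all $f$ and $\mathbf c$,*
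$$R(f)\le5\Big(\Big\|f-\sum_ic_im_i\Big\|^2+2t\|\mathbf c\|_m+\varepsilon\|\mathbf c\|^2+\frac{\Lambda\sigma^2n}{\varepsilon}e^{-t^2/(2\sigma^2)}\Big)+2\varepsilon^2\|f\|^2 .$$

*Proof.* See Appendix B. ∎

### 3.3. The number of layers

Classical thresholding maps pure noise to zero with high probability [16], and any polynomially small leakage costs only a constant factor in the threshold. If we ask the same of a network, the two theorems match.

**Theorem 3.3 (Depth Equals Redundancy).** *Let $F$ be any subset of the unit ball that contains $0$. Let $0<\varepsilon\le1/2$ and $0<\nu\le(\varepsilon/(64n))^8$, and put $\lambda=\sigma\sqrt{\log(1/\nu)}$.*

*(a) Suppose that a residual tight network of depth $L\le\nu^{-1/24}-1$ has leakage at most $\nu$ and risk at most $\varepsilon$ on $F$. Then $F$ is $(L+1,\ 2/\lambda,\ 9\varepsilon)$-sparse.*

*(b) Suppose that $F$ is $(\Lambda,\ \varepsilon/\lambda,\ \varepsilon)$-sparse with $1\le\Lambda\le1/\nu$. Then a residual tight ReLU network of depth at most $C\Lambda\varepsilon^{-1}\log(1/\varepsilon)$ has leakage at most $\nu$ and risk at most $46\varepsilon$ on $F$.*

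*Proof.* For (a), use Theorem 3.1 with $u=\frac12\sqrt{\log(1/\nu)}$. Then $u\sigma=\lambda/2$ and $b(f)\le2\sqrt\varepsilon$. The other error term is at most
$$8\ell^{3/2}\sqrt n\,\nu^{1/8}\le8\sqrt n\,\nu^{1/16}\le\sqrt\varepsilon .$$

For (b), use Theorem 3.2 with $t=3\lambda$. The exponential term is at most $\sigma^2n\nu^{5/2}\le\varepsilon$, so the risk is at most $5(\varepsilon+6\varepsilon+\varepsilon+\varepsilon)+2\varepsilon^2\le46\varepsilon$. Taking $f=0$ and $\mathbf c=0$ bounds the leakage by $5\nu^{5/2}\le\nu$. ∎

*Remark 1.* At fixed accuracy, the constants do not depend on the class, the dimension, the noise level or the number of channels. Each layer adds one unit of redundancy by (2.1). Widening a layer only divides that unit among more atoms.

For white signals in strong noise, no separate condition on the leakage is needed.

**Theorem 3.4 (White Signals).** *Let $f$ be white. Suppose that a residual tight ReLU network of depth $\ell-1$ satisfies $\mathbb E R(f)\le\varepsilon$ and $R(0)\le\varepsilon$, and that $\sigma^2n\ge60^4\ell^6\varepsilon^{-7}$. Then $f$ is $(\ell,\ 1/\sigma,\ 16\varepsilon)$-sparse on average.*

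*Proof.* See Appendix C. ∎

Theorem 3.2 again supplies the converse, now with a logarithmic loss in the sparsity parameter.

### 3.4. Redundant dictionaries and low-rank matrices

**Corollary 3.5 (Incoherent Dictionaries).** *Let $v_1,\dots,v_J$ be unit vectors with $\sum_jv_jv_j^\top=(J/n)I$ and $|\langle v_j,v_{j'}\rangle|\le\sigma^2/32$ for $j\ne j'$. Let $F$ consist of the signals $\sum_jx_jv_j$ in the unit ball for which $\|x\|\le1$ and $x$ has at most $k\ge 1$ nonzero entries. Assume that $k\sigma^2\log J\le c$ and $J/n\le(\sigma^2n)^{1/6}$. Then the least depth of a residual tight ReLU network with risk at most $1/64$ on $F$ is $\Theta(J/n)$.*

*Proof.* For the upper bound, use Theorem 3.2 with $m_j=v_j$, a small constant $\varepsilon$, and $t=\sigma\sqrt{2\log(J/\varepsilon^2)}$.

For the lower bound, let $f$ be a uniformly random atom, which is white, and put $\theta=\sigma/4$. Given a unit vector $w$, let $S=\{j:|\langle w,v_j\rangle|>\theta\}$. Gershgorin's theorem gives
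$$|S|\theta^2\le\sum_{j\in S}\langle w,v_j\rangle^2\le1+|S|\theta^2/2 .$$
So the sum is at most $2$, and $\kappa(\theta)\le2n/J$. If Theorem 3.4 applies with $\varepsilon=1/64$, Proposition 2.3 gives $\ell\ge J/(32n)$. Otherwise $\ell\ge c(\sigma^2n)^{1/6}\ge cJ/n$. ∎

For example, when $n$ is large, the assumptions hold with high probability for a union of at most $n^{1/10}$ independent random orthonormal bases, with $\sigma=n^{-1/5}$ and $k\le n^{1/3}$.

Next let the signals be $d\times d$ matrices of rank one and unit Frobenius norm, and let $\sigma^2=\eta/d$ for a fixed $\eta\in(0,1]$. Soft thresholding of the singular values at $3\sigma\sqrt d$ has risk $O(\eta)$ for large $d$ [17]. Its leakage is at most $e^{-d/2}$, by Gaussian concentration of the operator norm. It equals $y-P_K(y)$ for a ball $K$ of the operator norm, so its residual map is 1-Lipschitz. Nevertheless, tight networks of moderate depth cannot match it.

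**Corollary 3.6 (Singular Value Shrinkage).** *Let $d$ be large, and suppose that a residual tight network has risk at most $1/64$ on these matrices and at $0$. If it is a ReLU network, its depth is at least $cd^{1/6}$. If its leakage is at most $e^{-d/2}$, its depth is at least $e^{cd}$, whatever its activations are. Here $c$ depends on $\eta$.*

*Proof.* Let $f=ab^\top$, with $a$ and $b$ independent and uniform on the sphere. Then $f$ is white. Fix $W$ with $\|W\|_F=1$ and put $X=a^\top Wb$.

For independent standard Gaussian vectors $g,g'$ and $q\ge2$, hypercontractivity gives $\|g^\top Wg'\|_{L^q}\le q$. Separating lengths from directions gives $\|X\|_{L^q}\le q/d$. If $\theta d\ge2e$, take $q=\theta d/e$ to obtain
$$\kappa(\theta)\le d^2\theta^{2-q}(q/d)^q=(\theta d)^2e^{-\theta d/e}\le Ce^{-\theta d/3}.$$

For the first claim, suppose $\ell\le cd^{1/6}$ with $c$ small. Theorem 3.4 and Proposition 2.3, with $\theta=\sigma/4$, give $\ell\ge ce^{\sqrt{\eta d}/12}$. This is a contradiction for large $d$.

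For the second claim, use Theorem 3.3(a) with $\nu=e^{-d/2}$, so that $\lambda=\sqrt{\eta/2}$. Either $\ell>e^{d/48}$, or Proposition 2.3 with $\theta=\lambda/8$ gives $\ell\ge ce^{\lambda d/24}$. ∎

## 4. Networks without the Bypass Connection

### 4.1. Reduction to a single frame

**Theorem 4.1 (Analysis Sparsity Is Necessary).** *Let $Q$ be a plain tight shrinkage network of depth $\ell-1$, with framelet $(m_i)$ and leakage $\nu$. For every $t>0$ there are weights $w_i\in[0,1]$ with the following properties.*

*(a) The matrix $A=\sum_iw_im_im_i^\top$ has at most $4n(t\ell/\sigma+\sqrt\nu)^2$ eigenvalues in $[0,1/4]$.*

*(b) For every $f\in\mathbb R^n$,*
$$\sum_iw_i\min\big(\langle m_i,f\rangle^2,\ t^2\|m_i\|^2\big)\le2\ell^2\|f\|\,b(f).$$

*Proof.* See Appendix D. ∎

The sum in (b) is the ideal risk of thresholding [16]. Part (a) says that the weighted framelet is a stable frame outside a small subspace.

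**Corollary 4.2 (Reduction to One Layer).** *Let $f$ be white and $0<\varepsilon\le1$. Suppose that a plain tight shrinkage network of depth $L$ satisfies $\mathbb ER(f)\le\varepsilon$ and $R(0)\le\varepsilon$. Then there is a frame such that soft thresholding of its coefficients, followed by synthesis with the dual frame, has average risk at most $CL^2\varepsilon^{1/4}\log(2n/\varepsilon)$.*

*Proof.* See Appendix D. ∎

Thus, if a plain network of depth $n^{o(1)}$ has polynomially small risk on a white signal, so does a one-layer framelet.

### 4.2. An exact depth law

Let $B_1$ and $B_2$ be orthonormal bases, and let $\mu$ be the largest modulus of an inner product between them. Note that $\mu\ge n^{-1/2}$. For $k\ge1$, let $F_k$ consist of the sums $f_1+f_2$ in which $\|f_j\|\le1$ and $f_j$ has at most $k$ nonzero coefficients in $B_j$.

For the pixel basis and the real Fourier basis, $\mu\le\sqrt{2/n}$. A signal in $F_k$ is then a few spikes plus a signal whose wrap-around Hankel matrix has rank at most $2k$. This is the sparse plus low-rank Hankel structure of [18].

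**Theorem 4.3 (The Fourth-Power Law).** *Assume that $\sigma^2\ge128(L+1)^2\mu$. Let $R_L$ be the infimum of $\sup_{F_k}R$ over plain tight shrinkage networks of depth $L$.*

*(a) $R_L\ge cL^{-4}$.*

*(b) If $L\ge C\log n$, then $R_L\le C\big(L^{-4}\log^2n+k\sigma^2\log^3n\big)$. Two channels of length $n$ suffice.*

*(c) A residual tight ReLU network of depth four has risk at most $Ck\sigma^2\log n$ on $F_k$.*

*Proof.* See Appendix E. ∎

When $n$ is a sufficiently large power of $1/\sigma$, a plain network therefore needs $(k\sigma^2)^{-1/4}$ layers, up to logarithms, to do what four layers do with a bypass.

*Remark 2.* Ye et al. [1] argue heuristically that a bypass helps when the signal is simpler than the artifact, and hurts in the opposite case. Theorem 4.3 proves a separation in each direction. For the second, regard $\sigma\xi$ as the wanted texture and $f\in F_k$ as the artifact, which exchanges $N$ and $y-N$.

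## 5. Discussions

### 5.1. The low-rank interpretation

In [1], denoising is interpreted as low-rank approximation of a Hankel matrix, and depth is related to the rank and the filter length. Corollary 3.6 shows that a tight residual network of moderate depth does not perform low-rank approximation in general. Wrap-around Hankel matrices are favorable because all their low-rank signals are sparse in one basis. The obstruction found here is independent of the filter length and remains for fully connected layers.

### 5.2. Scope of the assumptions

The norm constraint is essential to the proofs, and only a small excess is tolerated. If $Q=\mathrm{id}-(1+\delta)N$ with $N$ tight, then $\mathrm{id}-N=(\delta\,\mathrm{id}+Q)/(1+\delta)$. Theorem 3.1 therefore holds for $Q$ with $\sqrt\nu$ replaced by $\sqrt\nu+\delta$. We make no claim for unconstrained weights, non-monotone activations or max pooling.

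The two halves of Theorem 3.3 match at fixed relative accuracy, but differ by powers of $1/\varepsilon$ as $\varepsilon\to0$. We have not optimized the exponents in the leakage conditions. The lower bounds hold for all weights and hence for every training method. The upper bounds do not assert that training finds the networks we construct.

## 6. Conclusions

Every tight network carries a fixed framelet whose frame bound is its number of layers. With a bypass connection and small leakage, the classes that can be denoised are those with sparse synthesis representations, and the required depth is the redundancy of the dictionary. Without a bypass, high accuracy forces analysis sparsity. For the basic class that is sparse only in the synthesis sense, the error then decays like the inverse fourth power of the depth. Additional channels change neither conclusion.

## Appendix A. Proof of (3.1)

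Take differences between two independent pure-noise inputs. Then $\mathbb E\|\Delta y\|^2=2\sigma^2n$ and $\mathbb E\|\Delta Q\|^2\le2\nu\sigma^2n$. Since $\Delta N=\Delta y-\Delta Q$, inequality (2.3) gives
$$\mathbb E\sum_i|\Delta p_i|^2\le2\,\mathbb E\langle\Delta y,\Delta Q\rangle\le4\sigma^2n\sqrt\nu .$$
A variance is half the mean square difference of two independent copies. So, with $p_i$ and $r_i$ evaluated at $\sigma\xi$, (2.4) yields
$$\sum_i(\mathrm{sd}\,p_i+\mathrm{sd}\,r_i)^2\le\mathbb E\sum_i\big(|\Delta p_i|^2+|\Delta r_i|^2\big)\le4\ell^2\sigma^2n\sqrt\nu. \tag{A.1}$$

If $m_i=0$, then $\omega_i=0$. Otherwise write $h_i=a+s_i\gamma+(r_i-a)$, where $a=\mathbb Er_i$ and $\gamma$ is a standard Gaussian variable. Put $X=\pi_i(a+s_i\gamma)$. Since $\pi_i$ is 1-Lipschitz, $\mathrm{sd}\,X\le\mathrm{sd}\,p_i+\mathrm{sd}\,r_i$. The Gaussian change of measure gives
$$\big|\mathbb E\,\pi_i(a+s_i(\gamma\pm u))-\mathbb EX\big|=\big|\mathrm{Cov}(X,e^{\pm u\gamma-u^2/2})\big|\le e^{u^2/2}\,\mathrm{sd}\,X .$$
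Therefore
$$\mathbb E\omega_i(u)\le2\,\mathrm{sd}\,r_i+2e^{u^2/2}\,\mathrm{sd}\,X\le4e^{u^2/2}(\mathrm{sd}\,p_i+\mathrm{sd}\,r_i).$$
Square, sum over $i$, and use (A.1). ∎

## Appendix B. Proof of Theorem 3.2

**The network.** Let $W$ have the rows $\pm m_i^\top/\sqrt{2\Lambda}$, so that $\|W\|\le1$. Let $\theta$ have the corresponding entries $t\|m_i\|/\sqrt{2\Lambda}$. Define
$$T(z)=W^\top\min(Wz,\theta)+(I-W^\top W)z=z-\frac1{2\Lambda}\sum_i\mathrm{soft}_{t\|m_i\|}(\langle m_i,z\rangle)\,m_i .$$
We have $\min(x,\theta)=\theta-(\theta-x)_+$, and $(I-W^\top W)^{1/2}z$ can be carried by linear channels. So $T$ is a tight ReLU network of depth one.

Put $\alpha=(1+2\Lambda/\varepsilon)^{-1}$, $z_0=y$ and $z_{j+1}=\alpha y+(1-\alpha)T(z_j)$. Tight networks are closed under composition. Moreover, if $N$ is tight, then so is $\alpha\,\mathrm{id}+(1-\alpha)N$, at the same depth. To see this, split $y$ into $(\sqrt\alpha\,y,\sqrt{1-\alpha}\,y)$. Carry the first part on linear channels and apply $\sqrt{1-\alpha}\,N(\cdot/\sqrt{1-\alpha})$ to the second. Then recombine them with the weights $(\sqrt\alpha,\sqrt{1-\alpha})$.

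Hence $y\mapsto z_j$ is a tight ReLU network of depth $j$. Let $L$ be the stated depth and $Q(y)=y-z_L$.

**The fixed point.** The iteration is a contraction with factor $1-\alpha$. Its fixed point $z_*$ satisfies
$$\hat f:=y-z_*=\sum_i\hat c_im_i,\qquad\hat c_i=\varepsilon^{-1}\mathrm{soft}_{t\|m_i\|}(\langle m_i,z_*\rangle).$$
These are the optimality conditions for minimizing $\|y-\sum_ic_im_i\|^2+\mathrm{pen}(\mathbf c)$, where $\mathrm{pen}(\mathbf c)=2t\|\mathbf c\|_m+\varepsilon\|\mathbf c\|^2$. Comparing with any fixed $\mathbf c$, and writing $f_{\mathbf c}=\sum_ic_im_i$, we get
$$\|\hat f-f\|^2\le\|f_{\mathbf c}-f\|^2+\mathrm{pen}(\mathbf c)-2\sigma\langle\xi,f_{\mathbf c}\rangle+\big[2\sigma\langle\xi,\hat f\rangle-\mathrm{pen}(\hat{\mathbf c})\big].$$

The third term has mean zero. Maximizing over each coefficient bounds the bracket by $\varepsilon^{-1}\sum_i(\sigma|\langle m_i,\xi\rangle|-t\|m_i\|)_+^2$. A standard Gaussian $\gamma$ satisfies $\mathbb E(|\gamma|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. So the bracket has mean at most $\varepsilon^{-1}\Lambda\sigma^2ne^{-t^2/(2\sigma^2)}$.

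Finally, $\|Q(y)-\hat f\|\le(1-\alpha)^L\|\hat f\|\le\varepsilon\|\hat f\|$. Thus $\|Q(y)-f\|\le\frac32\|\hat f-f\|+\varepsilon\|f\|$. Squaring and taking expectations proves the theorem. ∎

## Appendix C. Proof of Theorem 3.4

Let $B$ be the random set of neurons that have an unbounded dead zone and satisfy $\mathrm{dist}(h_i(\sigma\xi),I_i)<s_i$. For $i\in B$ we have $\omega_i(2)\ge s_i$. Put $A=\sum_i\mathbb P(i\in B)\,m_im_i^\top$. By (2.1), (3.1) and $\nu\le\varepsilon/(\sigma^2n)$,
$$\operatorname{tr}A\le\sigma^{-1}\sum_i\|m_i\|\,\mathbb E\omega_i(2)\le60\,\ell^{3/2}\nu^{1/4}n\le\varepsilon^2n .$$
Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue greater than $\varepsilon$. Then $\dim V\le\varepsilon n$. Write $P=I-P_V$.

Fix $f$, and take differences between $f+\sigma\xi$ and $\sigma\xi$. If $i\notin B$ and $\Delta p_i\ne0$, the dead zone is unbounded and the pre-activation must reach it. So $|\Delta h_i|\ge s_i$. By (2.3), the coefficients $c_i=\mathbb E[\Delta p_i1\{i\notin B\}]$ satisfy $\|\mathbf c\|\le1$ and $\|\mathbf c\|_m\le1/\sigma$.

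Let $g=\mathbb E\sum_{i\in B}\Delta p_im_i$. The Cauchy–Schwarz inequality and (2.3) give $\langle w,g\rangle^2\le w^\top Aw$ for all $w$. Hence $\|Pg\|\le\sqrt\varepsilon$. By (2.2),
$$f-\sum_ic_iPm_i=P_Vf+Pg+PG\,\mathbb E\Delta N .$$
Averaged over $f$, the three terms have root mean squares at most $\sqrt\varepsilon$, $\sqrt\varepsilon$ and $2\sqrt\varepsilon$. Passing from $m_i$ to $Pm_i$ increases neither the frame bound nor $\|\mathbf c\|_m$. ∎

## Appendix D. Proofs of Theorem 4.1 and Corollary 4.2

Let $I_i^-$ be the set of $x$ such that $[x-t\|m_i\|,\,x+t\|m_i\|]\subset I_i$. Put $w_i=\mathbb P(h_i(\sigma\xi)\in I_i^-)$.

**Part (a).** Let $q_i=P_{I_i^-}(h_i)$ if $I_i^-$ is nonempty, and let $q_i$ be the midpoint of $I_i$ otherwise. Then $|p_i-q_i|\le t\|m_i\|$. Lipschitz functions have equal gradients almost everywhere on a set where they agree. Hence $\nabla q_i=1\{h_i\in I_i^-\}\nabla p_i$ almost everywhere.

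Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue at most $1/4$, and let $D=\dim V$. By (2.2), $y-\sum_ip_i(y)m_i-GQ(y)$ is constant. Set $y=\sigma\xi$, take the inner product with $P_V\xi/\sigma$, and average. Gaussian integration by parts on the terms $q_i$ gives
$$D=\mathbb E\sum_i\langle P_Vm_i,\nabla q_i\rangle+\frac1\sigma\mathbb E\sum_i(p_i-q_i)\langle P_Vm_i,\xi\rangle+\frac1\sigma\mathbb E\langle GQ,P_V\xi\rangle .$$

By (2.3), the map $y\mapsto(p_i)_i$ is 1-Lipschitz, so $\sum_i\|P_V\nabla p_i\|^2\le D$. The first term is therefore at most $\sqrt{\operatorname{tr}(P_VA)\,D}\le D/2$. By (2.1), the second is at most
$$\frac t\sigma\sum_i\|m_i\|\|P_Vm_i\|\le\frac{t\ell}\sigma\sqrt{nD}.$$
The third is at most $\sqrt{\nu nD}$. Rearranging proves (a).

**Part (b).** Take differences between $f+\sigma\xi$ and $\sigma\xi$. If $h_i(\sigma\xi)\in I_i^-$, then $|\Delta p_i|\ge\min(|\Delta h_i|,t\|m_i\|)$, and so
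$$\min\big(|\langle m_i,f\rangle|,\,t\|m_i\|\big)\le|\Delta p_i|+|\Delta r_i| .$$
Square, sum and average. By (2.4) and (2.3), the result is at most
$$\ell^2\,\mathbb E\big(\|f\|^2-\|\Delta Q\|^2\big)\le2\ell^2\langle f,f-\mathbb E\Delta Q\rangle\le2\ell^2\|f\|\,b(f).\qquad∎$$

**Corollary 4.2.** Put $\eta=\ell^2\varepsilon^{1/4}$. If $\eta\ge1$, the zero estimator suffices. If $\sigma^2n\le\sqrt\varepsilon$, the identity suffices. Otherwise $\nu\le\sqrt\varepsilon\le\eta<1$.

Apply Theorem 4.1 with $t=\sigma\sqrt\eta/\ell$, so that $\dim V\le16\eta n$. The vectors $\sqrt{w_i}\,m_i$, together with an orthonormal basis of $V$, have frame operator $A+P_V\succeq I/4$. Synthesis with the canonical dual therefore has norm at most $2$.

We use the following inequality of Donoho and Johnstone [16]. For $0<\delta\le1/2$, $x=\sqrt{2\log(1/\delta)}$ and a standard Gaussian $\gamma$,
$$\mathbb E\big(\mathrm{soft}_{sx}(a+s\gamma)-a\big)^2\le(1+x^2)\big(\delta s^2+\min(a^2,s^2)\big).$$
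Apply it to the coefficients of $\sqrt{w_i}\,m_i$ with $\delta=\varepsilon/(2\ell n)$. Use infinite thresholds on the basis of $V$. The average risk is at most
$$4(1+x^2)\big(\varepsilon+4\ell^2(\sigma/t)^2\sqrt\varepsilon\big)+4\dim V/n\le C\eta\log(2n/\varepsilon).\qquad∎$$

## Appendix E. Proof of Theorem 4.3

**Part (a).** Let $R=\sup_{F_k}R(f)$. If $\nu>1/64$, then $R>\sigma^2n/64\ge1$. Otherwise apply Theorem 4.1 with $t=\sigma/(8\ell)$. Then $t^2\ge2\mu$, and at most $n/4$ eigenvalues of $A$ are at most $1/4$. So $\operatorname{tr}A\ge3n/16$.

We use the standard uncertainty argument for two bases [19]. A unit vector $w$ has at most $t^{-2}$ coefficients of modulus greater than $t$ in each basis. By Gershgorin's theorem, their squares add up to at most $1+\mu t^{-2}\le3/2$. The squares of all $2n$ coefficients add up to $2$, so
$$\sum_{v\in B_1\cup B_2}\min(\langle w,v\rangle^2,t^2)\ge1/2 .$$
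Averaging Theorem 4.1(b) over the $2n$ atoms gives $\operatorname{tr}A/(4n)\le4\ell^2\sqrt R$. Hence $\sqrt R\ge3/(256\ell^2)$.

**Preparation for (b) and (c).** We may assume that $k\sigma^2\le1$, since otherwise the zero estimator suffices. Then $\mu k\le1/128$ and $\mu\sqrt k\le\sigma/128$.

Put $\lambda=\sigma\sqrt{12\log n}$. With probability at least $1-4n^{-5}$, all coefficients of $\sigma\xi$ in both bases have modulus at most $\lambda$. Both denoisers below satisfy $\|Q(y)\|\le2\|y\|$. The complementary event therefore contributes at most $Cn^{-3/2}\le C\sigma^2$ to the risk, and we work on the good event.

Let $S_j$ be the span of the atoms of $f_j$. We use two elementary facts.

1. A vector $z\in S_j$ has coefficients of modulus at most $\mu\sqrt k\,\|z\|$ in the other basis.
2. Suppose that $v\in S_j$ and that all $B_j$-coefficients of $v'$ have modulus at most $\tau$. Soft thresholding of $v+v'$ in $B_j$ at level $\tau$ returns $v+z$, where $z\in S_j$ and $\|z\|\le2\tau\sqrt k$.

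**Part (c).** Let $N$ clip the coefficients to $[-2\lambda,2\lambda]$, first in $B_1$ and then in $B_2$. This is one sweep of morphological component analysis [20]. Each clipping takes two ReLU layers and equals the identity minus soft thresholding.

By the two facts, the first clipping returns $f_2+\sigma\xi+z_1$, with $z_1\in S_1$ and $\|z_1\|\le4\lambda\sqrt k$. Since $4\mu k\le1$, the second returns $\sigma\xi+z_1+z_2$, with $\|z_2\|\le4\lambda\sqrt k$. Thus $\|Q(y)-f\|\le8\lambda\sqrt k$.

**Part (b).** We may assume that $k\sigma^2\log^3n\le c$. The network moves the two signal components in opposite directions by slowly turning projections. This is the Zeno mechanism of interaction-free measurement [21].

Let $M=\lfloor L/2\rfloor$ and $a^2=C_1(\log n)/M$, where $C_1$ is a large constant. The assumption on $L$ lets us take $a\le1/4$. Set
$$\tau=8a\lambda,\qquad\alpha_j=\frac{2a}M\min(j,M-j),\qquad e(\alpha)=(\cos\alpha,\sin\alpha)^\top,\qquad e^\perp(\alpha)=(-\sin\alpha,\cos\alpha)^\top .$$
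The state is a two-channel signal $X\in\mathbb R^{n\times2}$, initially $y\,e(0)^\top$. The layer $(B,\alpha)$ keeps the channel $Xe(\alpha)$ and soft thresholds the channel $Xe^\perp(\alpha)$ in the basis $B$ at level $\tau$. For $j=1,\dots,M$, apply $(B_2,\alpha_j)$ and then $(B_1,-\alpha_j)$. The output is $Xe(0)$. This is a tight shrinkage network of depth $2M$, and we add a linear layer if $L$ is odd.

We claim that the state always has the form $X_1+X_2+\sigma\xi\zeta^\top$, where the columns of $X_j$ lie in $S_j$ and $\|\zeta\|\le1$. More precisely, with $\Pi=e(\alpha)e(\alpha)^\top$, the layer $(B_2,\alpha)$ acts by
$$X_1\mapsto X_1\Pi,\qquad\zeta\mapsto\Pi\zeta,\qquad X_2\mapsto X_2+z\,e^\perp(\alpha)^\top, \tag{E.1}$$
where $z\in S_2$ and $\|z\|\le2\tau\sqrt k$. The layers for $B_1$ act in the same way with the indices exchanged.

Assume that this holds for all earlier layers. After its $j$-th projection, $X_1=g_j\,e(\alpha_j)^\top$, with $g_0=f_1$. Between two projections it receives at most one increment of the form in (E.1). Any two of our angles differ by at most $2a$. Hence
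$$g_{j+1}=\cos(\alpha_{j+1}-\alpha_j)\,g_j+z_j',\qquad\|z_j'\|\le4a\tau\sqrt k. \tag{E.2}$$
Since $4Ma\tau\sqrt k=32C_1\lambda\sqrt k\log n\le1$, we have $\|g_j\|\le2$.

Just before the next projection, therefore, $\|X_1e^\perp(\alpha_{j+1})\|\le4a/M+2\tau\sqrt k$. By the first fact, the $B_2$-coefficients of this vector have modulus at most $4a\mu\sqrt k+2\mu k\tau\le\tau/2$. The vector $\zeta$ is parallel to the previous projection direction, so the noise adds at most $2a\lambda=\tau/4$ to each coefficient. The second fact now proves (E.1) for this layer. The argument for $B_1$ is identical, with the angles $-\alpha_j$.

Summing (E.2) gives
$$\|g_M-f_1\|\le\frac{4a^2}M+4Ma\tau\sqrt k\le\frac{C\log n}{M^2}+C\sigma\sqrt k\,\log^{3/2}n .$$
The same bound holds for $f_2$. Because $\alpha_M=0$, the increment that $X_1$ receives in the last layer does not reach the output.

The noise undergoes the projections of both kinds. For large $C_1$, its final coefficient satisfies
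$$\|\zeta\|\le\prod_j\cos(2\alpha_j)\le\exp\Big(-2\sum_j\alpha_j^2\Big)\le e^{-cMa^2}\le1/n .$$
It contributes at most $C\sigma^2/n$ to the risk. Adding the three contributions proves (b). ∎
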